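# Deterministic parallel purification procedures for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel computation of an optimal basis from an optimal primal-dual pair of a rational linear programming (LP) problem. For every such problem we give a deterministic procedure that returns an optimal basis of an approximate problem with relative perturbation at most $\varepsilon$. It uses polynomial work, and its depth is $\log(2/\varepsilon)$ times a polylogarithm of the input size. The basis is optimal for the original problem when $\varepsilon<\xi/(n+1)$. Here $n$ is the number of variables and $\xi$ is the smallest positive component of a vertex of the optimal faces, measured relative to the given pair. Thus exact cross-over is in NC when $1/\xi$ is at most quasi-polynomial. For constraint matrices with at most two nonzeros per column, we prove that exact cross-over is in NC without any restriction on the rational data. We do not settle whether this holds for all matrices.

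## 1 Introduction

An iteration of an interior-point algorithm consists of linear algebra, which can be done in polylogarithmic parallel time. The algorithm, however, approaches the interior of the optimal face, and many applications need a basis. Andersen and Ye [1] showed how to obtain one. They turn a late iterate into an exact complementary pair of an approximate problem, and then purify this pair by pivoting. There can be order $n$ pivots, and each ratio test depends on the preceding one.

Several approaches to this last stage are known:

- Kortanek and Zhu [12] and Megiddo [16] move one variable at a time to its bound. Beling and Megiddo [3] and van den Brand [5] reduce the arithmetic cost, but retain a long sequence of dependent ratio tests.

- One can perturb the objective so that the optimum becomes unique, see Mehrotra [17] and the isolation lemma of [18]. Another optimization problem must then be solved, and LP in general is P-complete [9].

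- In networks, a fractional flow can be rounded to an integral one in NC, see Cohen [6]. The method depends on the graph structure, and an integral flow need not be basic.

Our aim is to remove the sequential pivots without using randomness. We do this in two ways.

The first procedure applies to every LP problem. It takes short steps inside the optimal face, each of which shrinks a weighted inscribed ellipsoid in many dimensions at once. After $O(\log^3 n\,\log(n/\varepsilon))$ steps, the components that have fallen by a factor $\varepsilon$ determine a basis (Theorem 4.1). This basis is exactly optimal once $\varepsilon$ is small compared with the positive components of the optimal vertices (Theorem 4.2). In particular, exact cross-over is in NC for totally unimodular matrices with integral $b$ and $c$, provided the entries of the given pair are polynomially bounded.

The second procedure applies to matrices with at most two nonzeros per column. This class includes network and generalized network problems, and by duality systems with two variables per inequality. Here the vertices can have exponentially small components. We make many exact ratio tests simultaneously and finish in $O(\log^2 n)$ rounds, whatever the data (Theorem 5.1).

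We use several ideas from elsewhere. Lovett and Meka [13] freeze nearly tight constraints during a random walk. Walks in John ellipsoids are used for sampling by Gustafson and Narayanan [10]. Our weight iteration, and the averaging argument for it, are those of Cohen, Cousins, Lee and Yang [7]. The sample space in Lemma 3.1 follows Karger and Koller [11] and Mahajan, Ramos and Subrahmanyam [15]. Section 5 uses ball growing [2] and adapts Luby's marking argument [14].

Section 2 fixes the notation. Section 3 develops the general procedure, and Section 4 applies it to LP problems. Section 5 treats generalized networks, and Section 6 states what remains open.

## 2 Technical review

We write $LP(A,b,c)$ for the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in Q^{m\times n}$ has full row rank. A feasible pair is optimal if and only if the supports of $x$ and $s$ are disjoint. A basis $B$ is optimal if some feasible $x$ vanishes outside $B$ and some feasible $s$ vanishes on $B$. The vector of ones is $e$. For a subspace $W\subseteq R^n$ and an index set $N$, let

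$$W(N)=\{u\in W: u_N=0\}.$$

Let $S$ be the bit size of the entire input, including the given points and tolerances. We say that a computation has *depth $\tilde O(t)$* if it is deterministic, uses work polynomial in $S$, and has parallel time $t\log^{O(1)}S$. Depth $\tilde O(1)$ is the class NC.

Inverses, ranks and null spaces of rational matrices are computable in NC [4, 8]. An independent set of columns can therefore be extended to a basis in NC, by listing it first and computing the ranks of all prefixes. Connected components and maximal independent sets of graphs are also computable in NC [14].

For distinct elements $t_1,t_2,\ldots$ of a finite field and uniform $\alpha,\beta$, the elements $\alpha t_k+\beta$ are uniform and pairwise independent. If the field has polynomial size, all pairs $(\alpha,\beta)$ can be examined in parallel. Every use of pairwise independence below is made deterministic in this way.

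Let $a_1,\ldots,a_n$ span $R^d$. For $w>0$ define

$$H(w)=\sum_i w_ia_ia_i^T,\quad \Psi(w)=\ln\det H(w),\quad \tau_i(w)=a_i^TH(w)^{-1}a_i,\quad \sigma_i(w)=w_i\tau_i(w).$$

Then $0\le\sigma_i\le1$, $\sum_i\sigma_i=d$, and $\Psi$ is concave. If $a_i\neq0$, then

$$1/\tau_i(w)=\min\{z^TH(w)z: a_i^Tz=1\}$$

is also concave in $w$.

**Lemma 2.1** *For $w,w'>0$,*
$$\Psi(w')-\Psi(w)\ \ge\ \sum_i\sigma_i(w)\ln (w_i'/w_i).$$

**Proof:** By the Cauchy–Binet formula,

$$\det H(w)=\sum_{|J|=d}\det(a_j:j\in J)^2\prod_{j\in J}w_j. \tag{1}$$

Hence $\Psi$ is convex as a function of $(\ln w_1,\ldots,\ln w_n)$. Its gradient in these variables is $\sigma(w)$. $\square$

## 3 An interior purification procedure

In this section we prove the following result.

**Theorem 3.1** *Given a rational subspace $W\subseteq R^n$, a rational $x^0>0$ and a rational $0<\varepsilon<1$, one can compute in depth $\tilde O(\log(2/\varepsilon))$ a point $x$ and a set $N$ such that*

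$$x\in x^0+W,\qquad x\ge0,\qquad x_N\le\varepsilon x^0_N,\qquad W(N)=\{0\}. \tag{2}$$

We may assume $n\ge2$. Put

$$\lambda=1+\left\lceil\sqrt{2\ln(800n^2)}\right\rceil .$$

Let $q$ be the least positive integer for which $\eta=2^{-q}$ satisfies

$$(4+qn)\eta\le 1/(300\lambda^2). \tag{3}$$

Both $\lambda^2$ and $q$ are $O(\log n)$.

### 3.1 Choosing signs

A step must change every component by little and still be large on average. The next lemma supplies such a step.

**Lemma 3.1** *Let $C$ be a rational $n\times n$ matrix whose rows satisfy $\|C_i\|\le1$, and let $p$ be a rational probability vector. One can find in NC a vector $g\in\{-1,1\}^n$ with*

$$\|Cg\|_\infty\le\lambda\quad\text{and}\quad \sum_ip_i(Cg)_i^2\ \ge\ \sum_ip_i\|C_i\|^2-\frac1{20}.$$

**Proof:** Let $\delta=1/(400n^2)$. Round the entries of $C$ towards zero to multiples of $\delta$, and call the result $\hat C$. For any sign vector $g$, the numbers $(Cg)_i$ and $(\hat Cg)_i$ differ by less than $1$, and their squares differ by at most $1/200$. Every signed partial sum of a row of $\hat C$ takes one of $R=2n/\delta+1$ values.

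We construct a list of sign vectors on which each $(\hat Cg)_i$ has nearly the same distribution as under uniform signs, with total variation error at most $\delta$. Put $\theta=\delta/(nR)$, and let $M$ be the least power of two with $M\ge nR/\theta^2$. Arrange the columns as the leaves of a balanced binary tree. Each node holds a list of $M$ sign assignments to its columns. At a leaf, half of them are $1$ and half are $-1$.

At an inner node, form all $M^2$ concatenations from the two lists below it, and draw $M$ of them uniformly and pairwise independently. Fix a row and a value of its partial sum. By Chebyshev's inequality, sampling changes the frequency of this value by more than $\theta$ with probability at most $1/(4M\theta^2)$. Hence some sample preserves all $nR$ frequencies to within $\theta$, and we keep such a sample. Total variation errors at most add when independent sums are formed. The error at the root is therefore at most $nR\theta=\delta$.

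Under uniform signs, Hoeffding's inequality gives

$$\Pr[|(\hat Cg)_i|>\lambda-1]\le2\exp(-(\lambda-1)^2/2)\le\delta .$$

So at most a fraction $2n\delta$ of the root list has $\|Cg\|_\infty>\lambda$.

The function $f(g)=\sum_ip_i(Cg)_i^2$ lies in $[0,n]$, and its uniform mean is $\gamma=\sum_ip_i\|C_i\|^2$. Its mean over the root list is at least $\gamma-2/200-n\delta$. The vectors with $\|Cg\|_\infty>\lambda$ contribute at most $2n^2\delta=1/200$ to this mean. One of the remaining vectors therefore has $f(g)\ge\gamma-1/20$. $\square$

### 3.2 Choosing weights

Call a vector $w>0$ *admissible* if $w\le e$ and $e^Tw\le d+n\eta$.

**Lemma 3.2** *From an admissible $w^0$ one can compute in NC an admissible $w$ such that $\tau_i(w)\le2$ for all $i$ and $\Psi(w)\ge\Psi(w^0)-qn\eta$. The entries of $w$ are multiples of $\eta/q$.*

**Proof:** For $t=0,\ldots,q$, let $w_i^{t+1}$ be the least positive multiple of $\eta$ that is at least $\sigma_i(w^t)$. These vectors are admissible, and so is

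$$w=(w^1+\cdots+w^q)/q.$$

Write $\sigma=\sigma(w^t)$. By Lemma 2.1 and $\ln z\ge1-1/z$,

$$\Psi(w^{t+1})-\Psi(w^t)\ge\sum_{\sigma_i>0}\sigma_i\ln\frac{\sigma_i}{w_i^t}\ge d-e^Tw^t\ge-n\eta .$$

Concavity now gives the bound on $\Psi(w)$. If $a_i\ne0$, the concavity of $1/\tau_i$ and the inequality of the means give

$$\tau_i(w)\le\prod_{t=1}^q\tau_i(w^t)^{1/q}\le\prod_{t=1}^q\left(\frac{w_i^{t+1}}{w_i^t}\right)^{1/q}\le\eta^{-1/q}=2 .$$

If $a_i=0$, then $\tau_i=0$. $\square$

### 3.3 The procedure

Let the columns of $U\in Q^{n\times d}$ be a basis of a subspace $V$, and let $U_i$ be the $i$th row of $U$. For $x>0$, let $\bar x$ be $x$ rounded down to $q+1$ significant bits, so that $\bar x\le x\le(1+\eta)\bar x$. We use the notation of Section 2 with $a_i=U_i^T/\bar x_i$, and write $\Psi(x,w)$ for the resulting potential.

**Algorithm 3.1** (one step from $x>0$ and an admissible $w$)

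1. *Replace $w$ by the output of Lemma 3.2.*
2. *Choose integral powers of two $\omega_j$ with $w_j\le\omega_j^2<4w_j$. Set*
$$C_{ij}=\tfrac13\,\omega_j\,a_i^TH(w)^{-1}a_j,\qquad p_i=\sigma_i(w)/d .$$
3. *Find $g$ by Lemma 3.1. Let $v=\pm Cg/(2\lambda)$, with the sign chosen so that $p^Tv\le0$.*
4. *Set $x_i'=x_i+\bar x_iv_i$ for all $i$.*

**Lemma 3.3** *The step is well defined and satisfies $x'-x\in V$ and $x'\ge x/2$. It increases $\Psi(x,w)$ by at least $d/(200\lambda^2)$.*

**Proof:** We have $\sum_jw_j(a_i^TH^{-1}a_j)^2=\tau_i$. Hence

$$\tau_i/9\le\|C_i\|^2\le4\tau_i/9<1,$$

and Lemma 3.1 applies. The vector $x'-x$ is a multiple of $UH^{-1}\sum_j\omega_jg_ja_j$, so it lies in $V$. Since $\|v\|_\infty\le1/2$, we have $x'\ge x/2$.

By the Cauchy–Schwarz inequality and (3),

$$\sum_ip_i\|C_i\|^2\ge\frac1{9d}\sum_iw_i\tau_i^2\ge\frac{d}{9\,e^Tw}\ge\frac1{10}.$$

Lemma 3.1 therefore gives $\sum_i\sigma_iv_i^2\ge d/(80\lambda^2)$.

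Next, $\bar x_i'\le x_i'\le\bar x_i(1+\eta+v_i)$. As $|v_i|\le1/2$,

$$\ln(\bar x_i'/\bar x_i)\le\ln(1+v_i)+2\eta\le v_i-v_i^2/3+2\eta .$$

Replacing $x$ by $x'$ has the same effect on $H$ as multiplying each $w_i$ by $(\bar x_i/\bar x_i')^2$. By Lemma 2.1, Step 4 increases the potential by at least

$$-2\sum_i\sigma_i\left(v_i-\frac{v_i^2}3+2\eta\right)\ge\frac d{120\lambda^2}-4d\eta .$$

Step 1 loses at most $qn\eta$. The claim follows from (3). $\square$

By scaling the coordinates we may assume $x^0=e$. Put

$$W'=\{u\in W:e^Tu=0\},\qquad T=1600\lambda^2\lceil\log_2(2n/\varepsilon)\rceil .$$

**Algorithm 3.2**

1. *Let $x=e$ and $N=\emptyset$.*
2. *while $W'(N)\ne\{0\}$*
3. &emsp;*Let $V=W'(N)$, $d=\dim V$ and $w=(d/n)e$.*
4. &emsp;*Apply Algorithm 3.1 $T$ times.*
5. &emsp;*Let $N=\{j:x_j\le\varepsilon\}$.*
6. *end while*
7. *If $W(N)\ne\{0\}$, choose $u\in W(N)$ with a negative component. Move along $u$ until a component of $x$ reaches zero, and add its index to $N$.*

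**Proof of Theorem 3.1:** Throughout the loop we have $x>0$ and $e^Tx=n$, and the components in $N$ do not change. When the loop ends, $\dim W(N)\le1$. Thus (2) holds after Step 7.

To bound the number of passes, consider a pass that starts at $z$ and ends at $x$. The initial weights are at least $1/n$, and the final weights are at most $1$. Compare (1) term by term at the two ends of the pass. By Lemma 3.3, there is a set $J$ of $d$ independent rows of $U$ with

$$2\sum_{j\in J}\ln\frac{\bar z_j}{\bar x_j}\ \ge\ \frac{dT}{200\lambda^2}-d\ln n .$$

Write $h=T/(1600\lambda^2)$. Since $\ln n\le h$, we obtain

$$\sum_{j\in J}\ln(\bar z_j/\bar x_j)\ge3dh .$$

A term with $x_j>\varepsilon$ is at most $\ln(2n/\varepsilon)\le h$. Every term is at most $(T+1)\ln2\le T$, because $x\ge2^{-T}z$. Hence at least

$$2dh/T=d/(800\lambda^2)$$

indices of $J$ satisfy $x_j\le\varepsilon$. The corresponding rows of $U$ are independent, so Step 5 lowers $\dim W'(N)$ by at least this number. There are consequently $O(\lambda^2\log n)$ passes, and $O(\log^3n\,\log(n/\varepsilon))$ steps in all.

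It remains to bound the sizes of the numbers. A component that moves during a pass starts above $\varepsilon$, so all components lie in $[2^{-T}\varepsilon,n]$ throughout the loop. Thus $\bar x$ has polynomial size. So do $w$ and $U$, the latter being computed from the input and $N$ alone. Each increment $x'-x$ depends only on $\bar x$, $w$ and $U$, so one polynomial bounds the sizes of all increments. The point $x$ is a sum of polynomially many such vectors. Every step is therefore an NC computation on data of polynomial size. $\square$

## 4 An approximate LP problem and its optimal basis

Let $(x,y,s)$ be a rational optimal pair for $LP(A,b,c)$. Let $P$ and $Z$ be the supports of $x$ and $s$. We do not assume strict complementarity.

**Theorem 4.1** *For rational $0<\varepsilon<1$, one can compute in depth $\tilde O(\log(2/\varepsilon))$ vectors*

$$0\le\delta_x\le\varepsilon x,\qquad 0\le\delta_s\le\varepsilon s$$

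*and an optimal basis $B$ of $LP(A,\,b-A\delta_x,\,c-\delta_s)$.*

**Proof:** Apply Theorem 3.1 to $x_P$ and the null space of $A_P$. This gives a primal feasible $x'$ supported on $P$ and a set $N\subseteq P$. They satisfy $x'_N\le\varepsilon x_N$, and the columns in $P\setminus N$ are independent.

Apply the theorem also to $s_Z$ and the subspace

$$\{A_Z^Tu:\ A_j^Tu=0\text{ for all }j\notin Z\},$$

where $A_j$ is the $j$th column of $A$. This gives a dual feasible slack $s'$ supported on $Z$ and a set $N'\subseteq Z$ with $s'_{N'}\le\varepsilon s_{N'}$. Let $K$ consist of $N'$ and the indices outside $Z$. A vector orthogonal to the columns in $K$ is orthogonal to all columns of $A$. Hence $A_K$ has rank $m$.

Since $P\subseteq K$, we can extend $P\setminus N$ to a basis $B\subseteq K$. Let $\delta_x$ agree with $x'$ on $N$, let $\delta_s$ agree with $s'$ on $N'$, and let both vanish elsewhere. Then $x'-\delta_x$ and $s'-\delta_s$ are feasible for the perturbed problem. The first vanishes outside $B$ and the second vanishes on $B$. $\square$

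Let $F_P$ be the set of primal feasible points supported on $P$, and let $F_D$ be the set of dual feasible slacks supported on $Z$. These are faces of the optimal faces, and they equal the optimal faces for a strictly complementary pair. Let $\xi$ be the minimum of $1$ and all positive ratios

$$v_j/x_j\quad(v\text{ a vertex of }F_P,\ j\in P),\qquad v_j/s_j\quad(v\text{ a vertex of }F_D,\ j\in Z).$$

**Theorem 4.2** *If $\varepsilon<\xi/(n+1)$, the basis of Theorem 4.1 is optimal for $LP(A,b,c)$. Hence an optimal basis can be computed from $(x,y,s)$ in depth $\tilde O(\log(2/\xi))$, without knowing $\xi$.*

**Proof:** The point $x'$ is a convex combination of at most $n+1$ vertices of $F_P$, plus a nonnegative vector. The vertex $v$ with the largest coefficient satisfies $v\le(n+1)x'$. For $j\in N$ this gives $v_j<\xi x_j$, and so $v_j=0$. Thus $v$ is feasible and vanishes outside $B$. The same argument gives a vertex of $F_D$ that vanishes on $N'$, and hence on $B$. So $B$ is optimal.

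If $\xi$ is unknown, try $\varepsilon=2^{-1},2^{-2},2^{-4},\ldots$ and test each basis for optimality. By Cramer's rule $\log(1/\xi)$ is polynomial in $S$, so the work is polynomial. $\square$

For example, suppose $A$ is totally unimodular and $b,c$ are integral. Then the vertices are integral, and $1/\xi\le\max(1,\|x\|_\infty,\|s\|_\infty)$.

An interior-point iterate is not exactly optimal. We handle this with the approximate problem of Andersen and Ye [1].

**Corollary 4.1** *Let $A,b,c$ be integral, and let $\Delta\ge1$ be a given bound on the absolute subdeterminants of $A$. Suppose we have a rational feasible pair with*

$$x^Ts\le(3n^2\Delta^3)^{-2},$$

*and put $R=\max(1,\|x\|_\infty,\|s\|_\infty)$. Then an optimal basis can be computed in depth $\tilde O(\log(2\Delta R))$.*

**Proof:** Put $\theta=1/(3n^2\Delta^3)$. For each $j$, set the smaller of $x_j$ and $s_j$ to zero. The value removed is at most $\theta$. Adjust $b$ and $c$ so that the new pair is feasible, and apply Theorem 4.1 with $\varepsilon=\theta/R$. The resulting basis $B$ is optimal for $LP(A,b-A\delta,c-\delta')$, where $\|\delta\|_\infty,\|\delta'\|_\infty\le\theta$.

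The entries of $A_B^{-1}A$ are at most $\Delta$ in absolute value. Restoring $b$ and $c$ therefore changes each basic variable and each reduced cost by at most $(n+1)\Delta\theta<1/\Delta$. The restored values are integral multiples of $1/\det A_B$, so none of them is negative. $\square$

The procedure also rounds points to integral ones, with no bound on their magnitude.

**Corollary 4.2** *Given a totally unimodular matrix $M$ and a rational vector $z$, one can find in NC an integral $\hat z$ with*

$$\lfloor z\rfloor\le\hat z\le\lceil z\rceil,\qquad\lfloor Mz\rfloor\le M\hat z\le\lceil Mz\rceil .$$

**Proof:** These inequalities define an integral polytope that contains $z$. Describe it by its vector of slacks. All slacks lie in $[0,1]$, and at a vertex they are $0$ or $1$. Keep the zero slacks of $z$ fixed, and apply Theorem 3.1 to the $k$ positive ones with $\varepsilon=1/(k+2)$. As in Theorem 4.2, some vertex of this face has zero slack on $N$. By (2) it is the unique such point of the affine space, so we find it by solving a linear system. $\square$

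## 5 Purification procedures for generalized networks

We now remove the dependence on $\xi$ for a class of problems in which $\xi$ can be exponentially small.

**Theorem 5.1** *Suppose every column of $A$ has at most two nonzeros. For arbitrary rational $A,b,c$ of this form, an optimal basis can be computed from a rational optimal pair in NC.*

As in [16], there is a primal phase and a dual phase. Both preserve feasibility and keep every zero component at zero.

### 5.1 The primal phase

For the current point $x$, let

$$W=\{u:\ Au=0,\ u_j=0\text{ whenever }x_j=0\},\qquad d=\dim W .$$

**Lemma 5.1** *If $d>0$, one can move in NC to a point for which $\dim W$ is smaller by $\Omega(d/\log n)$.*

**Proof:** Discard the columns on which every vector of $W$ vanishes. Each row then meets either none or at least two of the remaining columns. Link two columns if they are the only ones in some row, and call the connected components *chains*.

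On a chain, the restrictions of the vectors in $W$ are multiples of one nonzero vector, which satisfies the linking rows. Thus the number $k$ of chains is at least $d$. A chain of $r$ columns has at least $2(r-1)$ nonzeros in linking rows. It therefore has at most two other nonzeros, which we call its *ends*.

A row that contains an end contains at least three. Divide the ends in each such row into groups of three to five. Regard the groups as nodes and the chains as edges with zero, one or two ends. The number of nodes is $\nu\le2k/3$.

Suppose a set of edges has more members than the nodes it touches. Then its columns support a nonzero vector of $W$. Indeed, take one multiplier for each chain and require the contributions to cancel within each group. This is a homogeneous system with more unknowns than equations.

Call such a set a *cluster* if it is connected and has at most

$$\ell=4\lceil\log_{6/5}n\rceil+6$$

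edges. A single edge with no ends is a cluster. Each edge meets at most eight others, and a cluster can be traversed in at most $2\ell$ steps. So there are at most $k\,9^{2\ell}=n^{O(1)}$ clusters. List them, and use a maximal independent set computation to find a maximal family of edge-disjoint clusters.

We claim that this family covers at least $k/5$ edges. Consider the graph of uncovered edges, which contains no cluster. Choose a node, and let $D_r$ be the set of nodes within distance $r$ of it. For some $r\le\log_{6/5}n$ we have $|D_{r+1}|\le\frac65|D_r|$.

At most $|D_{r+1}|$ edges have all their ends in $D_{r+1}$. Otherwise two of them would lie outside a breadth-first tree. Together with the tree paths from their ends to the root, they would form a cluster of at most $4(r+1)+2$ edges.

Delete $D_r$ and the edges touching it. This removes at most $\frac65|D_r|$ edges. Repeating the argument until no node remains shows that at most $\frac65\nu\le\frac45k$ edges are uncovered, which proves the claim.

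The family thus has at least $d/(5\ell)$ members. For each of them, compute a null vector of $A$ supported on its columns and having a negative component. Move along this vector until a component of $x$ reaches zero. The supports are disjoint, so all moves can be made simultaneously, and each imposes an independent new equation on $W$. $\square$

### 5.2 The dual phase

For the current slack $s$, let

$$Y=\{u\in R^m:\ A_j^Tu=0\text{ whenever }s_j=0\},\qquad d=\dim Y .$$

**Lemma 5.2** *If $d>0$, one can move in NC to a point for which $\dim Y$ is smaller by at least $d/4$.*

**Proof:** Join two rows if a column with zero slack meets both. On a connected component, one coordinate of a vector in $Y$ determines all the others. So $Y$ has a basis $u^1,\ldots,u^d$ with disjoint supports. Replacing $y$ by $y+\sum_vt_vu^v$ turns the remaining constraints into

$$\sum_v\alpha_{jv}t_v\le s_j\qquad(s_j>0), \tag{4}$$

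each with at most two nonzero coefficients.

*Reduction to positive coefficients.* Since $A$ has full row rank, every variable occurs in (4). Choose the sign of $u^v$ so that some $\alpha_{jv}$ is positive. Let $j(v)$ attain

$$h_v^0=\min\{s_j/\alpha_{jv}:\alpha_{jv}>0\}.$$

Call the other variable in constraint $j(v)$, if there is one, the *partner* of $v$. Select each variable with probability $1/2$, pairwise independently. Let $V$ be the set of selected variables that have no selected partner. Some sample gives $|V|\ge d/4$.

Set $t_v=0$ outside $V$. For $v\in V$, constraint $j(v)$ now reads $t_v\le h_v^0$. On the box $0\le t_v\le h_v^0$, the only constraints that can fail are those with two positive coefficients on $V$. Call them *pair constraints*.

We shall fix all variables in $V$. A variable that is not yet fixed is *live* and has value zero. Its *cap* $h_v$ is the largest feasible value it can take when the other variables keep their current values. Caps never increase. A pair constraint on two live variables imposes no bound below $h_v^0$. Hence the cap is attained either by $j(v)$ or by a pair constraint whose other variable is already fixed.

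Join two live variables by an edge if setting both to their caps violates a pair constraint. The variables of an independent set in this graph can be fixed at their caps simultaneously. No new edge ever appears.

*Removing a constant fraction of the edges.* Suppose there are $E>0$ edges. For an edge $uv$, let $\phi(u,v)$ be the largest $t_v$ allowed by the pair constraints on $u,v$ when $t_u=h_u$. Once $u$ is fixed at its cap, the cap of $v$ is at most $\phi(u,v)$. Consequently,

$$\text{fixing }u\text{ removes every edge }wv\text{ with }\phi(w,v)\ge\phi(u,v). \tag{5}$$

Mark the non-isolated variables pairwise independently, with dyadic probabilities

$$\frac1{8\deg u}\le p_u\le\frac1{4\deg u}.$$

Fix each marked variable that has no marked neighbor of at least the same degree. These variables form an independent set.

Let $L(v)$ be the set of neighbors of $v$ whose degree is at most $\deg v$. Call a non-isolated $v$ *good* if $|L(v)|\ge(\deg v)/4$. We have $\sum_v|L(v)|\ge E$, and the variables that are not good contribute at most $E/2$. Thus

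$$\sum_{v\ \mathrm{good}}|L(v)|\ge E/2 .$$

For a good $v$, take the $\lceil|L(v)|/2\rceil$ members $u$ of $L(v)$ with the smallest values of $\phi(u,v)$. Their probabilities sum to at least $1/64$, and each is at most $1/4$. Choose among them a subset $I$ whose probabilities have sum in $[1/64,1/4]$.

For $u\in I$, pairwise independence shows that $u$ is fixed and is the only marked member of $I$ with probability at least

$$p_u\left(1-\tfrac14-\tfrac14\right)=p_u/2 .$$

These events are disjoint, so some member of $I$ is fixed with probability at least $1/128$. By (5), at least $|L(v)|/2$ edges at $v$ then disappear. Each edge is counted at most twice, so the expected number of edges removed is at least $E/1024$. We use a sample that attains this bound.

*Completion.* After $O(\log n)$ rounds there are no edges, and we fix all remaining variables at their caps. Each $v\in V$ now has a tight constraint that involves $v$ and, within $V$, only variables fixed earlier. These constraints form a nonsingular triangular system. Hence $\dim Y$ falls by at least $|V|$. $\square$

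**Proof of Theorem 5.1:** Apply Lemma 5.1 $O(\log^2n)$ times and Lemma 5.2 $O(\log n)$ times. Then $W=\{0\}$ and $Y=\{0\}$. The columns with $x_j>0$ are independent, and the columns with $s_j=0$ have rank $m$. By complementarity the first set lies in the second. Extending the first set to a basis within the second gives an optimal basis.

Each phase makes at most $n$ individual moves. Their directions are null vectors of submatrices of $A$ or $A^T$, and so have polynomial size. At any time, the step lengths used so far solve a nonsingular triangular system, with one equation for the component made zero by each move. Its coefficients come from these directions and the input point. By Cramer's rule all intermediate points have polynomial size. Thus every round is an NC computation. $\square$

## 6 Conclusions

For every rational LP problem, the sequential pivots of cross-over can be replaced by a deterministic procedure of polylogarithmic depth per bit of accuracy. The accuracy needed for an exact optimal basis depends only on the vertices of the optimal faces, measured relative to the given pair. For matrices with at most two nonzeros per column, the total depth is polylogarithmic for all rational data.

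We have not proved that exact cross-over is in NC for every LP problem. In general $\log(1/\xi)$ can exceed $n$, and Theorem 4.2 then gives no improvement over pivoting. The obstacle to extending Section 5 is property (5). With three variables in a constraint, a cap can depend on a pair of earlier moves, and the neighbors of a variable are no longer linearly ordered by their effect on it.

The results are theoretical. The work bounds are polynomials of high degree, and we make no claim about the numerical conditioning of the bases returned.
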